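# On the Exact Exponent of Non-Matching Jamming Over an Additive Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer forces the best receiver to be linear when the total noise has characteristic function $F_X^\beta$, where $F_X$ belongs to the source and $\beta$ is the noise-to-signal ratio. Often no such noise exists. We ask how much the receiver can then gain, for a linear transmitter and a jammer that is independent of the source. Assume that the source has all exponential moments, and that either it has a density or the channel adds Gaussian noise. We determine the exact exponential rate at which the gain vanishes as $\beta\to\infty$ outside a set of finite measure. The rate is the first level at which an explicit family of regions in the complex plane stops being bounded and simply connected. For equiprobable $k$-level amplitude modulation, the gain decays like $\max(1/k,\rho_k^2)^\beta$, where $\rho_k$ is the sidelobe level of $F_X$. For a uniform source without channel noise we also find the leading constant, and explicit jamming densities that approach it.

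## I. Introduction

A power-constrained jammer that is independent of the source cannot cause more distortion than a linear receiver suffers. Akyol, Rose and Başar [1] showed that it reaches this bound under a *matching condition*, which requires a power $F_X^\beta$ of the source characteristic function to be a characteristic function. For a uniform or a binary source this fails at every non-integer $\beta$. Section VII of [1] notes that the non-matching case is open even with a fixed linear transmitter, and proposes an approximation procedure.

The matching condition gives only a yes or a no. We ask for its quantitative form: *when matching fails, which property of $F_X^\beta$ determines the receiver's gain from nonlinearity?* The answer, for strong jamming, is how far $F_X^\beta$ can be continued into the complex plane as a single-valued function. With a linear transmitter and a source-independent jammer, we obtain the following.

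- We find the exact exponent of the gain for every source with all exponential moments, provided that the source has a density or the channel has Gaussian noise. A fixed set of values of $\beta$, of finite measure, is excluded.
- We evaluate the exponent for equiprobable pulse amplitude modulation (PAM). Small constellations are governed by the mass of the outermost point, and large ones by the sidelobe of $F_X$.
- For the uniform source on $[-1,1]$ without channel noise, we show that the gain is
$$\Big(\frac{4}{\sqrt3\,\pi}\sin^2\pi\beta+o(1)\Big)\frac{\rho^{2\beta+2}}{\beta+1},$$
where $\rho=0.2172\ldots$ is the sidelobe level of the sinc function. The exponent is thus the familiar $13.26$ dB, per unit of $\beta$.

Section II defines the problem and Section III reviews related work. Section IV introduces the regions and proves the key estimates. The main theorem is in Section V. Sections VI and VII treat PAM and the uniform source, and Section VIII lists what remains open.

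## II. Problem Definition

Logarithms are natural, and $\mathbb E\{V;A\}$ means $\mathbb E\{V1_A\}$. A complex number is written $s=t+i\omega$, and $p'=p/(p-1)$.

The source $X$ has mean zero and variance $v>0$. We assume throughout that
$$M(s)=\mathbb E\,e^{sX}$$
exists for all $s\in\mathbb C$. Thus $F_X(\omega)=M(i\omega)$. On the real line, $\psi=\log M$ is nonnegative and strictly convex.

The transmitter is linear, and we absorb its gain into $X$. The receiver observes
$$U=X+Z+N .$$
Here $X,Z,N$ are independent, $N\sim\mathcal N(0,\nu)$ with $\nu\ge0$ fixed, and the jammer chooses the law of $Z$ subject to $\mathbb EZ^2\le P_A$. The receiver knows this law. The case $\nu=0$ is the estimation setting of [1, Sec. VII-A]. For symmetric sources, the shared random sign in [1, Sec. VII-B] does not affect the distortion, so that setting is covered as well.

Put $\beta=(P_A+\nu)/v$ and $n=\beta+1$, which need not be an integer. Against a full-power jammer, the best receiver of the form $cU$ has $c=1/n$ and distortion $D_L=v\beta/n$. We study the gain
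$$\Delta(\beta)=D_L-\sup_{\mathbb EZ^2\le P_A}D(Z),\qquad D(Z)=\mathbb E\,(X-\mathbb E\{X|U\})^2 .$$
The departure of the best receiver from linearity is measured by
$$r=r(U)=\mathbb E\{nX-U\mid U\}.$$

**Lemma 1.** *Every admissible $Z$ satisfies $D_L-D(Z)\ge\mathbb Er^2/n^2$. If $\mathbb EZ^2=P_A$, then*
$$D_L-D(Z)=\min_c\mathbb E\,(\mathbb E\{X|U\}-cU)^2 .$$

*Proof.* By orthogonality, $\mathbb E(X-cU)^2=D(Z)+\mathbb E(\mathbb E\{X|U\}-cU)^2$. At $c=1/n$ the left side is at most $D_L$. At full power its minimum over $c$ is $D_L$. ∎

A quantity is *negligible* if it is $O(e^{-Cn})$ for every $C$. Let $S=|X|+|N|$. We fix $L=L(n)\to\infty$ with $L=o(n)$ such that
$$\mathbb E\{e^{CS};S>L\}\ \text{ is negligible for every }C. \tag{1}$$
Such an $L$ exists. Indeed $\mathbb E\{e^{jS};S>n/j\}\le e^{-2jn}\,\mathbb Ee^{(j+2j^2)S}$, so we may take $L=n/j$ with $j\to\infty$ slowly enough. Constants and $o(\cdot)$ terms below never depend on the law of $Z$.

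## III. Prior Work

### A. Exact Matching

The condition $F_ZF_N=F_X^\beta$ in [1] builds on the study of linear estimators by Akyol, Viswanatha and Rose [3]. That paper shows that the uniform law has no match at non-integer ratios. The journal version [2] of [1] gives a numerical procedure for the non-matching case. These works do not determine the size of $\Delta$, and we know of no earlier determination of its exponent. We do not use any claim about the optimality of a linear *transmitter*.

### B. Approximate Linearity in Gaussian Noise

Gaussian jamming is asymptotically optimal at low signal-to-noise ratio (SNR) [1], but it leaves a far larger gain than necessary. For a uniform source, the expansion of Guo, Wu, Shamai and Verdú [4] gives a gain asymptotic to $\frac6{25}v\beta^{-3}$.

Calmon, Polyanskiy and Wu [5] show that a source whose estimator in Gaussian noise is nearly linear is nearly Gaussian. They integrate a perturbed differential equation for the characteristic function. Our lower bound uses the same kind of equation along complex paths. Complex zeros also enter Zhang's study [6] of the Gaussian-noise estimation error at zero SNR. In these works the noise law is fixed.

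### C. Borrowed Tools

The set $\{\Lambda<E\}$ defined below is known in another context. It is the region in which Biggins [7] proves convergence of complex martingales for a branching random walk with mean offspring $e^E$. For Gaussian $X$ it is the zero-free phase of the random energy model [8], [9], whose analysis also relies on truncation. We need no theorem from these papers. We also use Laplace's method along tilted lines, as in Daniels [10], and the fractional B-splines of Unser and Blu [11].

## IV. The Region of Approximate Matching

Define
$$\Lambda(s)=\inf_{1<p\le2}\frac{\psi(pt)-p\log|M(s)|}{p-1}, \tag{2}$$
with $\Lambda=\infty$ at the zeros of $M$. For $E>0$, let $\Omega_E$ be the connected component of $\{\Lambda<E\}$ that contains $0$. The *matching exponent* of the source is
$$E^*=\sup\{E>0:\ \Omega_E\text{ is bounded and simply connected}\}. \tag{3}$$

Put $\ell(s)=\psi(t)-\log|M(s)|\ge0$. The quotient in (2) equals
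$$\frac{\psi(pt)-\psi(t)}{p-1}-\psi(t)+p'\ell(s),$$
and its first term increases with $p$. It follows that $\Lambda(t)=t\psi'(t)-\psi(t)$, which increases strictly with $|t|$ on each half-line, and that
$$\Lambda(t)+2\ell(s)\ \le\ \Lambda(s)\ \le\ \log\frac{M(2t)}{|M(s)|^2}. \tag{4}$$
In particular $\Lambda(i\omega)=-2\log|F_X(\omega)|$.

**Lemma 2.**

(a) *Formula (2) defines a continuous $[0,\infty]$-valued function of $(t,\mu)$, where $\mu=|M(s)|$, on the set $\{0\le\mu\le M(t)\}$.*

(b) *$\Omega_E$ is simply connected if and only if $M$ has a holomorphic logarithm on it. Moreover $E^*>0$, and $\Omega_E$ is bounded and simply connected for every $E<E^*$.*

(c) *If $X$ has a density, every $\Omega_E$ is bounded.*

(d) *Suppose that $\Omega_E$ is unbounded and $E'>E$. Then, for some $R$ and all $H\ge1$, a polygon of length $O(H)$ in $\{|t|\le R,\ \Lambda<E'\}$ joins $0$ to a point with $|\omega|=H$.*

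*Proof.* (a) An infimum of continuous functions is upper semicontinuous. For lower semicontinuity, take a convergent sequence of points on which $\Lambda$ is bounded, with near-minimizers $p_j\to p$. If $p>1$, pass to the limit in (2). If $p=1$, then $p_j'\to\infty$ forces $\ell=0$ at the limit point. The value there is $\Lambda(t)$, and the left inequality in (4) applies.

(b) $M$ has no zeros in $\Omega_E$, so simple connectivity gives a logarithm. Conversely, suppose that a logarithm exists, and let $\gamma$ be a Jordan polygon in $\Omega_E$. By the argument principle, $M$ has no zeros inside $\gamma$. The inequality $\Lambda(s)<E$ is equivalent to
$$\log|M(s)|>W(t):=\inf_{1/2\le\lambda<1}\{\lambda\psi(t/\lambda)-(1-\lambda)E\}.$$
The expression in braces is jointly convex in $(\lambda,t)$, so $W$ is convex. Hence $W(t)-\log|M(s)|$ is subharmonic inside $\gamma$. It is negative on $\gamma$, and therefore negative inside. Thus $\Omega_E$ contains the interior of each of its Jordan polygons and is simply connected.

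Boundedness and the existence of a logarithm both pass to smaller $E$. By (4), $\Lambda$ is positive on a small circle about $0$. So for small $E$ the set $\Omega_E$ lies in a zero-free disc, and $E^*>0$.

(c) Suppose that $\Lambda(t)<E$ for all $t>0$. Since $(\psi(t)/t)'=\Lambda(t)/t^2$, the essential supremum $x_{\max}=\lim\psi(t)/t$ is finite and $\psi(t)\ge tx_{\max}-E$. Letting $t\to\infty$ gives
$$\mathbb P(X=x_{\max})\ge e^{-E}. \tag{5}$$
The negative half-line is treated in the same way. If $X$ has a density, (4) therefore confines $\Omega_E$ to a vertical strip. In that strip $\ell\to\infty$ uniformly as $|\omega|\to\infty$, by the Riemann–Lebesgue lemma.

(d) Let $E<E''<E'$. We first find a vertical strip in which paths with $\Lambda\le E''$ lead from $0$ to arbitrarily large $|\omega|$. This is immediate if $\Omega_E$ lies in a strip. Otherwise $\Lambda<E$ on a real half-line, say the positive one, and (5) holds. Then $M(s)e^{-sx_{\max}}\to\mathbb P(X=x_{\max})$ uniformly in $\omega$ as $t\to\infty$. By (4), $\Lambda\le E''$ on a whole vertical line, which we reach along the real axis.

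$M'$ is bounded on vertical strips. By (a), there is an $\eta>0$ such that $\Lambda<E'$ within distance $\eta$ of all these paths. Stop a path when it first reaches $|\omega|=H$. It meets $O(H)$ closed squares of a grid with side $\eta/2$, and their union contains the required polygon. ∎

We next show that a small $r$ forces the output to have light tails. Put
$$T_s(u)=e^{su}M(s)^{-n}.$$
For real $s$ we take the positive value. For complex $s$, the modulus does not depend on the branch.

**Lemma 3.** *If $\delta>0$ and $\mathbb Er^2\le\delta$, then for every real $\theta$,*
$$\mathbb E\log(1+\delta T_\theta(U))\le\delta\,(1+|\theta|/2)^2 .$$

*Proof.* By reflection we may take $\theta\ge0$. Call the left side $G(\theta)$, and put $b=\delta T_\theta(U)/(1+\delta T_\theta(U))$. Then
$$G'(\theta)=\mathbb E\{(U-nX)b\}+n\,\mathbb E\{(X-\psi'(\theta))b\}.$$
Given $Z+N$, we have $b=e^{\theta X}a(X)$ with $a$ nonincreasing. Since $\mathbb E\{(X-\psi'(\theta))e^{\theta X}\}=0$, we may replace $a(X)$ by $a(X)-a(\psi'(\theta))$ in the second term. That term is therefore nonpositive.

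The first term is $-\mathbb E\{rb\}$, and $b^2\le b\le\log(1+\delta T_\theta(U))$. The Cauchy–Schwarz inequality gives $G'\le\sqrt{\delta G}$. Since $G(0)\le\delta$, integration proves the claim. ∎

The next lemma says that, after truncation, a good jammer obeys the matching condition along paths in $\Omega_E$. Given $E,R>0$, define
$$x_+=\min_{0<\theta\le2R}\frac{E+\psi(\theta)}\theta,\qquad x_-=\max_{-2R\le\theta<0}\frac{E+\psi(\theta)}\theta,$$
and put $J=[nx_-,nx_+]$ and $J'=[nx_-+L,\ nx_+-L]$. Let
$$f(s)=\mathbb E\{T_s(U);Z\in J'\}=\frac{e^{\nu s^2/2}\,\mathbb E\{e^{sZ};Z\in J'\}}{M(s)^{\beta}}. \tag{6}$$
The numerator is entire, whereas the denominator is branched. Without truncation, exact matching would read $f\equiv1$.

**Lemma 4.** *Let $\Gamma\subset\{|t|\le R\}$ satisfy $\sup_\Gamma\Lambda<E$. There is a $c>0$ such that, for large $n$, the bound $\mathbb Er^2\le e^{-nE}$ implies*
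$$1-f(0)=\mathbb P(Z\notin J')\le e^{-nE+o(n)},\qquad \sup_\Gamma|f'|\le e^{-cn}.$$

*Proof.* Put $\delta=e^{-nE}$. For $u\in J$ and $|\theta|\le2R$ we have $\delta T_\theta(u)\le1$. Since $\log(1+y)\ge y/2$ on $[0,1]$, Lemma 3 gives
$$\mathbb E\{T_\theta(U);U\in J\}\le C\qquad(|\theta|\le2R). \tag{7}$$
If $\theta$ attains the minimum defining $x_+$, then $\delta T_\theta(u)\ge e^{-4RL}$ for $u\ge nx_+-2L$. Lemma 3 now gives $\mathbb P(U\ge nx_+-2L)\le\delta e^{o(n)}$. The left end is the same. With (1), this proves the first claim.

Choose $E_0$ with $\sup_\Gamma\Lambda<E_0<E$. By Lemma 2(a) and compactness in the $(t,\mu)$ plane, there is a $p_0>1$ such that each $s\in\Gamma$ has a $p\in[p_0,2]$ with
$$\psi(pt)-p\log|M(s)|\le(p-1)E_0. \tag{8}$$
In particular $|M|\ge e^{-E}$ on $\Gamma$. Because $X$ is independent of $(Z,N)$,
$$f'(s)=\mathbb E\Big\{\Big(U-n\frac{M'(s)}{M(s)}\Big)T_s(U);Z\in J'\Big\}=\mathbb E\{(U-nX)T_s(U);Z\in J'\}. \tag{9}$$

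Let $A=\{Z\in J',\,S\le L\}$, so that $A\subset\{U\in J\}$. By (1), $f'(s)$ differs negligibly from $\mathbb E\{\xi\,T_s(U)\}$, where $\xi=\mathbb E\{(U-nX)1_A\mid U\}$. The variable $\xi$ vanishes unless $U\in J$. It satisfies $|\xi|\le Cn^2$ and
$$\mathbb E\xi^2\le2\,\mathbb Er^2+2\,\mathbb E\{(U-nX)^2;\ U\in J,\ A^c\}\le\delta e^{o(n)}.$$
As $p'\ge2$, it follows that $\|\xi\|_{p'}\le\delta^{1/p'}e^{o(n)}$. By (7) and (8), $\|T_s(U)1_{U\in J}\|_p\le Ce^{nE_0/p'}$. Hölder's inequality gives
$$|f'(s)|\le e^{-n(E-E_0)/p_0'+o(n)}.\qquad∎$$

## V. Main Result

If $\nu=0$, then $\Delta$ vanishes at integer $\beta$, so a lower bound must exclude some values. Define
$$\mathcal B=\bigcup_{m=1}^\infty\{\beta\ge m:\ |\sin\pi m\beta|<\beta^{-3}\}.$$
This set does not depend on the source. Its intersection with $[j,j+1)$ has measure at most $j^{-2}$, so its total measure is finite.

**Theorem 1.** *Let $X$ have all exponential moments, and let $E^*\in(0,\infty]$ be given by (3).*

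(i) *For every $E<E^*$, we have $\Delta(\beta)\le e^{-\beta E}$ for all large $\beta$.*

(ii) *Suppose that $\nu>0$, or that $X$ has a density, or that no $\Omega_E$ with $E>E^*$ is simply connected. Then, for every $E>E^*$, we have $\Delta(\beta)\ge e^{-\beta E}$ for all large $\beta\notin\mathcal B$. Consequently*
$$\lim_{\beta\to\infty,\ \beta\notin\mathcal B}\ -\frac1\beta\log\Delta(\beta)=E^* .$$

*Proof.* Since $E$ is arbitrary, it suffices to prove each bound up to a factor $e^{o(\beta)}$.

**Lower bound.** By Lemma 1, it is enough to rule out $\mathbb Er^2\le e^{-nE}$. Assume this inequality, and fix $E^*<E_1<E'<E$.

Suppose first that $\Omega_{E_1}$ is not simply connected. By Lemma 2(b), it contains a closed polygon $\gamma$ through $0$ along which $M$ has winding number $m\neq0$. By (6), continuation along $\gamma$ multiplies $f$ by $e^{-2\pi im\beta}$. Lemma 4 with $\Gamma=\gamma$ gives
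$$2|\sin\pi m\beta|\,f(0)=\Big|\int_\gamma f'(s)\,ds\Big|\le Ce^{-cn},\qquad f(0)\to1 .$$
This is impossible for large $\beta\notin\mathcal B$.

Otherwise $\Omega_{E_1}$ is simply connected and unbounded. The hypothesis and Lemma 2(c) then force $\nu>0$. Apply Lemma 2(d) with $H=n$, and Lemma 4 with $\Gamma=\{|t|\le R,\Lambda<E'\}$. We obtain a point $s$ with $|\omega|=n$ at which $f(s)=1+o(1)$. But (6) gives $|f(s)|\le e^{Cn-\nu n^2/2}$ there, a contradiction.

**Upper bound.** Fix $0<E<E_1<E_2<E^*$ and write $\Omega=\Omega_{E_2}$. By Lemma 2(b), $\psi$ extends to a holomorphic logarithm of $M$ on $\Omega$. The set $\Omega\cap\{\Lambda\le E_1\}$ is compact. Choose a smooth $\chi$ with compact support in $\Omega$ that equals $1$ near this set and satisfies $0\le\chi\le1$ and $\chi(\bar s)=\chi(s)$. On the support of $\nabla\chi$ we have $\Lambda>E_1$, and hence
$$\log|M(s)|\le\lambda\psi(t/\lambda)-(1-\lambda)E_1\qquad(\tfrac12\le\lambda\le1). \tag{10}$$

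*Step 1: Inverting the matching condition on $\Omega$.* Define the real functions
$$q_t(z)=\frac1{2\pi}\int\chi(s)\,e^{\beta\psi(s)-\nu s^2/2-sz}\,d\omega .$$
The Cauchy–Riemann equations and integration by parts in $\omega$ give
$$\partial_tq_t(z)=\frac1{2\pi}\int(\partial_t\chi+i\partial_\omega\chi)\,e^{\beta\psi(s)-\nu s^2/2-sz}\,d\omega . \tag{11}$$
With $Y=X+N$, they also give
$$\mathbb E\{(nX-u)q_t(u-Y)\}=\frac1{2\pi}\int\chi\,\frac{d}{ds}e^{n\psi(s)-su}\,d\omega=\frac i{2\pi}\int(\partial_\omega\chi)\,e^{n\psi(s)-su}\,d\omega . \tag{12}$$
Both final integrands are supported where (10) holds.

Let $K$ be the image under $\psi'$ of the compact interval $\{\theta\in\mathbb R:\Lambda(\theta)\le E\}$. For $x\in K$, define $\theta=\theta(x)$ by $\psi'(\theta)=x$, and put $I(x)=\theta x-\psi(\theta)=\Lambda(\theta)$. Thus $I=E$ at the two ends of $K$. Our candidate density is
$$q(z)=q_{\theta(z/\beta)/2}(z)\quad\text{for }z\in\beta K,\qquad q(z)=0\quad\text{otherwise}.$$

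*Step 2: Positivity.* If $\theta+i\omega\in\Omega$ and $\omega\neq0$, then $|M(\theta+i\omega)|<M(\theta)$. Indeed, equality would make $e^{i\omega X}$ constant and $\Lambda$ periodic with period $i\omega$. The components $\Omega$ and $\Omega+i\omega$ would then meet and so coincide, contradicting boundedness. Laplace's method therefore gives, uniformly in $x\in K$,
$$q_\theta(\beta x)=(1+o(1))\,\frac{e^{-\nu\theta^2/2}}{\sqrt{2\pi\beta\psi''(\theta)}}\,e^{-\beta I(x)}. \tag{13}$$
At $t=\lambda\theta$, equations (10) and (11) give
$$|\partial_tq_t(\beta x)|\le Ce^{-\beta[\lambda I(x)+(1-\lambda)E_1]}\le Ce^{-\beta I(x)}e^{-\beta(1-\lambda)(E_1-E)} .$$
Integrating over $\lambda\in[\frac12,1]$ shows that $|q(\beta x)-q_\theta(\beta x)|\le C\beta^{-1}e^{-\beta I(x)}$. Hence (13) also holds for $q(\beta x)$, and $q>0$ on $\beta K$ for large $\beta$.

The function $I$ is strictly convex with $I(x)\sim x^2/2v$ at $0$. So $\int q\to1$ and $\int z^2q\sim\beta v$. Let $Z_\beta$ have density $q/\int q$.

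*Step 3: The size of $r$.* For this jammer, $r=d/g$, where
$$g(u)=\mathbb E\,q(u-Y),\qquad d(u)=\mathbb E\{(nX-u)q(u-Y)\},$$
and $U$ has density $g/\int q$. Call $u=\beta x$ *inner* if $[u-L,u+L]\subset\beta K$. For inner $u$, (13) gives $g(u)\ge e^{-\beta I(x)-o(\beta)}$.

Put $t=\theta(x)/2$. For $|y|\le L$ we have $\theta((u-y)/\beta)/2=t+o(1)$. By (11), and (10) with $\lambda=\frac12$,
$$|q(u-y)-q_t(u-y)|\le e^{-\beta(I(x)+E_1)/2+o(\beta)} .$$
Expression (12) obeys the same bound. The event $S>L$ contributes negligibly, since both $|q(u-Y)|$ and $|q_t(u-Y)|$ are at most $e^{C(\beta+S)}$. Hence $|d(u)|$ obeys this bound too, uniformly over inner $u$, and
$$\int_{\text{inner}}\frac{d^2}{g}\,du\le e^{-\beta E_1+o(\beta)} .$$

If $U$ is not inner, then either $S>L$ or $Z_\beta$ lies within $2L$ of an end of $\beta K$. By (13), the latter event has probability at most $e^{-\beta E+o(\beta)}$. Also $|nX-U|\le Cn(1+S)$. Conditional Jensen's inequality and (1) bound this part of $\mathbb Er^2$ by $e^{-\beta E+o(\beta)}$. Altogether, $\mathbb Er^2\le e^{-\beta E+o(\beta)}$.

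*Step 4: The power constraint.* The power $\mathbb EZ_\beta^2$ is continuous in $\beta$ and asymptotic to $\beta v$. So some $\tilde\beta\sim\beta$ has $\mathbb EZ_{\tilde\beta}^2=P_A$ exactly. Use this jammer, and take $c=1/(1+\tilde\beta)$ in Lemma 1. This gives $\Delta(\beta)\le e^{-\beta E+o(\beta)}$. ∎

**Remark 1.** Some hypothesis in (ii) is needed. A centered Poisson source with $\nu=0$ is matched at every $\beta$. Yet its $E^*$ is finite, because $\Lambda$ is bounded on the negative half-line.

## VI. Implications of the Main Result

**Corollary 1.** *Every bounded source has $0<E^*<\infty$. For a source with a density and all exponential moments, $\Delta$ decays faster than every exponential if and only if $M$ has no complex zero.*

*Proof.* If $M$ has a zero, take a zero-free closed polygon through $0$ that encircles it. $\Lambda$ is bounded on this polygon, so $E^*<\infty$. For a bounded source, $M$ is of exponential type and not of the form $e^{as}$, so it has a zero by Hadamard's theorem. If $X$ has a density and $M$ has no zero, Lemma 2(b,c) gives $E^*=\infty$. Now apply Theorem 1. ∎

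For $k\ge2$, let $X$ be uniform on the PAM constellation $\{(2j-k+1)/k:\ 0\le j<k\}$. Then
$$M(s)=\frac{\sinh s}{k\sinh(s/k)} .$$
The case $k=\infty$ denotes the uniform law on $[-1,1]$, with $M(s)=\sinh(s)/s$. The sidelobe level is
$$\rho_k=\max_{\pi\le\omega\le\pi k/2}|F_X(\omega)| .$$

**Theorem 2.** *For $2\le k\le\infty$ and every $\nu\ge0$,*
$$\lim_{\beta\to\infty,\ \beta\notin\mathcal B}\Delta(\beta)^{1/\beta}=\max\Big(\frac1k,\ \rho_k^2\Big).$$

*Proof.* Put $E_k=\min(\log k,-2\log\rho_k)$. We show that $\Omega_E$ is bounded and simply connected for $E<E_k$, and not simply connected for $E>E_k$. Theorem 1 then applies.

*Case $E<E_k$.* Let $k$ be finite and put $y=e^{-2|t|/k}\le1$. On the lines $\omega=\pm\pi k/2$ the terms of $M$ alternate in sign, so
$$\psi(pt)-p\log|M(s)|=(p-1)\log k+\log\sum_{j<k}y^{jp}-p\log\Big|\sum_{j<k}(-y)^j\Big|\ge(p-1)\log k .$$
Thus $\Omega_E$ lies between these lines. It is bounded horizontally by (5). For $k=\infty$ it is bounded by Lemma 2(c).

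The zeros of $M$ in $|\omega|<\pi k/2$ lie on the slits $\{i\omega:\pi\le|\omega|<\pi k/2\}$, where $\Lambda\ge-2\log\rho_k>E$. Hence $\Omega_E$ lies in the slit strip (the slit plane, if $k=\infty$). This domain is simply connected and zero-free, so Lemma 2(b) applies.

*Case $E>\log k$.* Take the rectangle with corners $\pm R$ and $\pm R+i\pi k$, which encloses the zero $i\pi$. By (4), $\Lambda\le\log k$ on its horizontal sides. On its vertical sides, the upper bound in (4) tends uniformly to $\log k$ as $R\to\infty$. So for large $R$ its boundary lies in $\Omega_E$.

*Case $E>-2\log\rho_k$.* Here $k\ge3$, since $\rho_2=0$. Let $\omega_1$ attain $\rho_k$, and let $\gamma$ be the boundary of the rectangle with corners $\pm2$ and $\pm2+i\omega_1$. It encloses $i\pi$. By (4), it suffices to prove that
$$Q(s):=\frac{|M(s)|^2}{M(2t)}>\rho_k^2\quad\text{on }\gamma\setminus\{i\omega_1\}, \tag{14}$$
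since $Q(i\omega_1)=\rho_k^2$.

Write $a=k\sinh(t/k)$, $h=k\sin(\omega/k)$ and $h_1=k\sin(\omega_1/k)$, with the limiting values if $k=\infty$. On $\gamma$ we have $h^2\le h_1^2$, $h_1^2\ge27/4$ and $a^2\le1.16\,t^2$. Hence $a^2+h^2\le h_1^2(1+t^2/5)$. Also $\rho_k^2=\sin^2\omega_1/h_1^2\le1/h_1^2$. Since $M(2t)\le\sinh(2t)/2t$,
$$Q(s)\ge\frac{\sinh^2t+\sin^2\omega}{a^2+h^2}\cdot\frac{t}{\sinh t\cosh t}.$$

- On the bottom side, $Q\ge\tanh(t)/(1.16\,t)>0.4>1/h_1^2$.
- On the vertical sides, $Q\ge2\tanh(2)/(1.8\,h_1^2)>1/h_1^2$.
- On the top side, $\sinh^2t+\sin^2\omega_1\ge\sin^2\omega_1\cosh^2t$, so $Q\ge\rho_k^2\,t\coth t/(1+t^2/5)$.

Finally, $(t\coth t-1)/t^2=\sum_{j\ge1}2/(t^2+\pi^2j^2)$ decreases in $|t|$ and exceeds $1/4$ at $t=2$. This proves (14). ∎

**Remark 2.** Numerically, $1/k$ is the larger term for $k\le20$ and $\rho_k^2$ is the larger for $k\ge21$. The exponent is $3.01$ dB per unit of $\beta$ for a binary source and $12.04$ dB for 16-PAM. It tends to $13.26$ dB as $k\to\infty$.

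## VII. The Uniform Source

Let $X$ be uniform on $[-1,1]$, and let $\nu=0$. The sidelobe peak is at $\omega_1=4.4934\ldots$, where $\tan\omega_1=\omega_1$. With $\rho=\rho_\infty$ we have
$$F_X(\omega_1)=-\rho,\qquad F_X''(\omega_1)=\rho,\qquad E^*=-2\log\rho=3.05\ldots$$

**Theorem 3.** *For the uniform source on $[-1,1]$ with $\nu=0$, as $\beta\to\infty$ through all real values,*
$$\Delta(\beta)=\Big(\frac4{\sqrt3\,\pi}\sin^2\pi\beta+o(1)\Big)\frac{\rho^{2n}}{n},\qquad n=\beta+1 .$$

*Proof.* **Lower bound.** Let $\gamma$ be the rectangle in (14), which encloses exactly one zero. Remove from it the segment $\gamma_0=\{t+i\omega_1:|t|<\frac12\}$, and call the rest $\Gamma$. By (14), we can choose $E\in(3,E^*)$ with $\sup_\Gamma\Lambda<E$. We may assume $\mathbb Er^2\le e^{-nE}$, since otherwise Lemma 1 already gives more than we need.

Apply Lemma 4 with $R=2$. Here $|x_\pm|\le(E+\psi(4))/4<5/4$. The event $\{Z\in J'\}$ is contained in $\{U\in J\}$, and their difference has probability at most $e^{-3n}$ for large $n$. On $\{U\in J\}$ we have $|T_s(U)|\le e^{2.2n}$ for $s\in\gamma_0$, and $|e^{sU}|\le e^{5n/4}$ for $|t|\le1$. We may therefore interchange the two events below at an exponentially small cost. Write $\mathbb E_J\{\cdot\}=\mathbb E\{\,\cdot\,;U\in J\}$.

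Since $\Gamma$ contains $[-2,2]$, Lemma 4 gives
$$\mathbb E_J\,e^{\theta U}=(1+o(1))M(\theta)^n\quad\text{uniformly for }|\theta|\le1. \tag{15}$$
Put $B=\int_{\gamma_0}T_s(U)\,ds$. Integrating (9) around $\gamma$ gives $|\mathbb E_J\{rB\}|=2|\sin\pi\beta|+o(1)$. Since $r$ is real, the Cauchy–Schwarz inequality applied to the real part of a rotation of $B$ yields
$$4\sin^2\pi\beta-o(1)\le\tfrac12\,\mathbb Er^2\,\big(\mathbb E_J|B|^2+|\mathbb E_JB^2|\big). \tag{16}$$

By (15),
$$\mathbb E_J|B|^2\le(1+o(1))\iint_{|t|,|\tau|<1/2}\Big(\frac{M(t+\tau)}{|M(t+i\omega_1)|\,|M(\tau+i\omega_1)|}\Big)^n dt\,d\tau . \tag{17}$$
By (14) and $M(t+\tau)^2\le M(2t)M(2\tau)$, the ratio has its only maximum on the closed square at the origin. Near the origin its logarithm is, to second order,
$$-2\log\rho+\tfrac16(t+\tau)^2-\tfrac12(t^2+\tau^2).$$
The Hessian is negative definite with determinant $1/3$. By Laplace's method, the right side of (17) is $(2\sqrt3\,\pi+o(1))\rho^{-2n}/n$.

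We claim that $\mathbb E_JB^2=o(\rho^{-2n}/n)$. This is a similar double integral, with $\mathbb E_Je^{(t+\tau+2i\omega_1)U}$ in the numerator. It is dominated by (17), which concentrates on $t,\tau=O(n^{-1/2})$. So it suffices to show that $\mathbb E_Je^{sU}\to0$ uniformly for $s=\theta+2i\omega_1$ with $\theta=O(n^{-1/2})$. For such $s$, the independence used in (9) gives
$$n\frac{M'(s)}{M(s)}\,\mathbb E_Je^{sU}=\mathbb E_J\{(U+r)e^{sU}\}+o(1)=O(\sqrt n).$$
The last step uses (15), the Cauchy–Schwarz inequality, and $|U|\le2\sqrt n\cosh(U/\sqrt n)$. Now $\tan2\omega_1=2\omega_1/(1-\omega_1^2)$ is neither $0$ nor $2\omega_1$. Hence $M'/M$ is finite and nonzero at $2i\omega_1$, and the claim follows.

Substituting in (16), we get $\mathbb Er^2\ge\big(\frac4{\sqrt3\pi}\sin^2\pi\beta-o(1)\big)n\rho^{2n}$. Lemma 1 gives the lower bound.

**Upper bound.** Consider the fractional B-spline and its mirror image,
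$$q_+(z)=\frac1{2^\beta\,\Gamma(\beta)}\sum_{j\ge0}(-1)^j\binom\beta j(\beta-2j-z)_+^{\beta-1},\qquad q_-(z)=q_+(-z),$$
where $\Gamma(\beta)$ is Euler's gamma function. For $t>0$, termwise integration gives
$$\int e^{sz}q_+(z)\,dz=e^{\beta s}(1-e^{-2s})^\beta(2s)^{-\beta}=M(s)^\beta .$$
For $\beta>1$ we may invert along any line $t\ge0$, using boundary values from the right when $t=0$. The calculation in (12), now with no cutoff, gives
$$\mathbb E\{(nX-u)q_\pm(u-X)\}=0. \tag{18}$$

Choose $x_1\in(0,1)$ with $I(x_1)=E^*+1$, where $I$ is defined as in Section V. Away from $\omega=0$, the ratio $|M(\theta+i\omega)|/M(\theta)$ is bounded away from $1$ and is $O(1/|\omega|)$, uniformly for bounded $\theta$. So Laplace's method gives (13) for $q_+(\beta x)$, uniformly on $0\le x\le x_1$. On the line $t=0$ it also gives, uniformly in $z$,
$$q_\pm(z)=(2\pi\beta/3)^{-1/2}\big(e^{-3z^2/2\beta}+o(1)\big). \tag{19}$$

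For $\omega>0$, the boundary value of $M^\beta$ is $|F_X(\omega)|^\beta e^{i\pi\beta\lfloor\omega/\pi\rfloor}$. The main lobe therefore cancels in $w=q_+-q_-$, and the first sidelobe dominates:
$$\begin{aligned}w(z)&=\frac2\pi\int_\pi^\infty|F_X(\omega)|^\beta\sin\big(\pi\beta\lfloor\omega/\pi\rfloor\big)\sin(\omega z)\,d\omega\\&=\sqrt{\frac8{\pi\beta}}\,\rho^\beta\Big(\sin(\pi\beta)\sin(\omega_1z)\,e^{-z^2/2\beta}+o(1)\Big),\end{aligned}\tag{20}$$
again uniformly in $z$.

Let $\kappa$ increase smoothly from $0$ to $1$, with $\kappa'$ compactly supported. Splice the two splines:
$$q(z)=\kappa(z/\sqrt\beta)\,q_+(z)+\big(1-\kappa(z/\sqrt\beta)\big)\,q_-(z),\qquad|z|\le\beta x_1, \tag{21}$$
and put $q=0$ elsewhere. By (13) and (19), $q\ge0$ for large $\beta$, and $\int q\to1$. Define $Z_\beta$, $d$ and $g$ as in Section V. As in Step 3, outputs with $|U|>\beta x_1-1$ contribute at most $e^{-\beta(E^*+1)+o(\beta)}$ to $\mathbb Er^2$.

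For the remaining outputs $u$, put $y=u/\sqrt\beta$. By (18),
$$d(u)=\mathbb E\big\{(nX-u)\big(\kappa(y-X/\sqrt\beta)-\kappa(y)\big)\,w(u-X)\big\}.$$
This vanishes outside a bounded range of $y$. Inside that range, the factor multiplying $w$ is $-\sqrt\beta\,X^2\kappa'(y)+O(1)$. Also $\mathbb E\{X^2\sin\omega_1(u-X)\}=-\rho\sin\omega_1u$. So (20) gives
$$d(u)=\sqrt{8/\pi}\ \rho^n\Big(\kappa'(y)\sin(\pi\beta)\sin(\omega_1u)\,e^{-y^2/2}+o(1)\Big).$$
The function $g$ satisfies (19), and $\sin^2\omega_1u$ averages to $\frac12$. Therefore
$$\mathbb Er^2=\Big(\frac{4\sin^2\pi\beta}{\sqrt3\,\pi}\cdot\sqrt{2\pi}\int\kappa'(y)^2e^{y^2/2}\,dy+o(1)\Big)\,n\rho^{2n}.$$
Taking $\kappa'$ to be a normalized smooth truncation of the standard normal density brings $\sqrt{2\pi}\int\kappa'^2e^{y^2/2}$ arbitrarily close to $1$.

Finally, $\beta v-\mathbb EZ_\beta^2=\mathbb E\{rU\}$ is exponentially small. So the parameter $\tilde\beta$ of Step 4 satisfies $\tilde\beta-\beta\to0$, and Lemma 1 completes the proof. ∎

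**Remark 3.** The densities (21) show what a good jammer does when it cannot match. It uses one branch of $F_X^\beta$ for positive amplitudes and the conjugate branch for negative ones, with a crossover that is optimally Gaussian. The two branches agree on the main lobe of $F_X$ and first differ on the sidelobe. That difference is all the receiver can exploit, to leading order.

## VIII. Discussion

Under the hypotheses of Theorem 1, the gain from nonlinear decoding against a strong jammer has a geometric description. Holding the gain to $e^{-\beta E}$ requires approximate matching on $\Omega_E$. This becomes impossible when $\Omega_E$ closes around a zero of $M$, or, in Gaussian channel noise, when it reaches infinity. Below that level, the inverse transform of $M^\beta e^{-\nu s^2/2}$, cut off to the region, supplies a jammer.

Three cases remain open. When $\nu=0$ and the source has no density, Theorem 1(ii) does not apply if $\Omega_E$ becomes unbounded at a strictly lower level than it acquires a hole. Sources with only some exponential moments are not covered. Finally, we have not treated nonlinear transmitters or jammers that use their observation of the source, and either may change the exponent.
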